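# What Simplex Integrals Remember on Degenerate Meshes: Sharp Decoding Rates and Shape-Free Edge–Face Decoding in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-aware neural operators encode a $k$-form by its integrals over $k$-simplices and decode it with Whitney elements, which degrade on badly shaped meshes. We ask whether the decoder is at fault or the information is already lost in the encoding. For forms of bounded $C^1$ norm on the $n$-dimensional cube or flat torus, we find the smallest worst-case uniform error that any decoder can achieve on meshes of size $h$ and aspect ratio $\rho$. It is of order $\min\{1,\rho^m h\}$, with an explicit exponent $m$. In three dimensions, $m=1$ for edge circulations and $m=1/2$ for face fluxes. In either case, smooth fields of unit size can have all their integrals equal to zero on arbitrarily fine meshes. The two encodings together, however, need no shape condition. If $\mathbf B=\mu\mathbf H$ for a known, bounded, uniformly positive $\mu$, a local linear decoder recovers $C^1$-bounded fields from the circulations of $\mathbf H$ and the fluxes of $\mathbf B$, with error $O(h)$ on every tetrahedral mesh. On tori of dimension four and higher, a form and its Hodge dual can be missed simultaneously. All results assume exact integrals.

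## 1 Introduction

Structure-preserving methods store a physical field through its integrals. A field intensity becomes a list of circulations along edges, and a flux density becomes a list of fluxes through faces. Stokes' theorem then holds exactly on every mesh, whatever the shapes of its elements.

Liao, Wu and Li [1] build a neural operator, DEC-HOGNN, on this representation. They encode the intensity on the edges and the flux density on the faces of one primal mesh, process the resulting features, and decode them with Whitney elements. Their analysis of the encoder-decoder pair is carried out on uniform grids. They observe that accuracy falls as the mesh deteriorates, relate this to the degradation of Whitney elements, and leave its mitigation open.

A better decoder can help only if the integrals still determine the field. This leads to our question: **how much of a field do its simplex integrals determine when the mesh is fine but badly shaped?** For point values, shape is irrelevant, since a Lipschitz function that vanishes at all vertices is $O(h)$. For edges and faces, the answer turns out to depend on the dimension and on whether both are used.

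Our contributions are the following. 1) We determine the optimal worst-case decoding error for $C^1$-bounded forms in every degree and dimension, with matching bounds in mesh size and aspect ratio. In the plane it is independent of shape. In three dimensions, neither edges nor faces alone admit a decoder that converges uniformly over all meshes. 2) We prove that in three dimensions the joint edge-face encoding has a first-order decoder on every mesh, given a known positive constitutive law. The encoding chosen in [1] therefore retains information that each of its halves can lose. 3) We show that the joint encoding fails on the $n$-torus for every $n\ge4$ and $1\le k\le n-1$.

## 2 Related Work

**Interpolation on Degenerate Meshes**. The classical convergence theory for Whitney forms assumes uniformly full simplices [2, 3]. Maximum angle conditions relax this for nodal, face and edge elements [4–6], and canonical interpolants can diverge when such conditions fail [4, 7]. Divergence of finite element solutions is studied in [8, 9]. Weak Galerkin and tempered finite elements restore convergence by changing the discretization [10, 11]. These results concern particular interpolants or schemes. Our lower bounds hold for all decoders, and our upper bounds need no angle condition.

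**Optimal Recovery and Sampling**. We use the minimax framework of optimal recovery [12]. For point samples, the error is controlled by the fill distance alone [13]. Bruni Bruno and Piazzon [14] construct sets of integral functionals that are norming for polynomial forms. In our problem the mesh is arbitrary and cannot be chosen. We know of no earlier sharp rate, or joint decoding theorem, in this setting.

**Tools**. The homotopy in Appendix B is Dupont's [15, 16]. We add estimates for its dependence on shape. Postprocessing by convolution goes back at least to Bramble and Schatz [17]. Pletzer and Andrews [18] split line-integral errors on quadrilateral meshes into endpoint and vorticity terms. Eq. 13 below uses an analogous splitting on triangles, with a bound independent of the number of cells crossed. Lemma 10 is a polyhedral version of the tangency argument of viability theory [19]. Bump functions are used in [8, 11] to correct vertex defects, and we use them to cancel simplex integrals.

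## 3 Preliminary

**Meshes and Norms**. Let $n\ge2$, and let $\Omega$ be the cube $[0,1]^n$ or the flat torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. A mesh $K$ is a finite face-to-face triangulation of $\Omega$ by straight, nondegenerate simplices. On the torus we identify meshes and forms with their periodic lifts. The size $h(K)$ is the largest diameter of a simplex. The aspect ratio $\rho(K)$ is the largest ratio of diameter to inradius.

All fields to be recovered are smooth up to the boundary. We write $\|\cdot\|$ for the supremum norm and $\|\omega\|_r=\max_{i\le r}\|\nabla^i\omega\|$. Constants $c,C$, including those implied by $\asymp$, depend only on $n$ unless indicated.

**De Rham Encoder and Whitney Decoder**. The encoder sends a $k$-form to the cochain $\mathcal E\omega(\sigma)=\int_\sigma\omega$. On a simplex with vertices $v_i$ and barycentric coordinates $\lambda_i$, the Whitney form of a cochain $z$ is

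$$Wz=\sum_{i_0,\dots,i_k}z([v_{i_0},\dots,v_{i_k}])\,\lambda_{i_0}\,d\lambda_{i_1}\wedge\dots\wedge d\lambda_{i_k}.\tag{1}$$

We call $\omega$ *invisible* if $\mathcal E\omega=0$. By Stokes' theorem, $d\omega$ is then invisible too.

**Optimal Decoding Error**. A *decoder* is any map $\mathcal D$ from cochains to forms. It may be nonlinear, nonlocal and dependent on $K$. Define

$$e_r(K)=\inf_{\mathcal D}\ \sup_{\|\omega\|_r\le1}\|\omega-\mathcal D\mathcal E\omega\|,\qquad e_r(h,\rho)=\sup_{h(K)\le h,\ \rho(K)\le\rho}e_r(K).$$

Restricting to closed forms defines $e_r^{\rm cl}$. As usual [12],

$$N_r(K)\le e_r(K)\le2N_r(K),\qquad N_r(K):=\sup\{\|\omega\|:\mathcal E\omega=0,\ \|\omega\|_r\le1\}.\tag{2}$$

The first inequality holds because an invisible $\omega$ has the same data as $-\omega$. For the second, let the decoder return any form of the class that matches the data. The same inequalities hold for closed forms and for joint encodings. The notation is collected in Appendix A.

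## 4 Methodology

**Problem Setup and Motivation**. We seek the order of $e_1(h,\rho)$. We also ask whether encoding a second, constitutively related form removes the dependence on $\rho$. A neural network that reads the mesh and the cochain is a decoder in our sense, so our lower bounds hold for every architecture and training procedure.

**Method Overview**. The Whitney error is the sum of an exact form and a remainder. Averaging suppresses the exact part, and we bound the remainder by scaling. Matching lower bounds come from flattening a generic mesh (Section 4.1). In three dimensions, either some nearby face is transverse to a given direction, or one can travel in that direction inside the faces. This alternative yields the joint decoder (Section 4.2). Section 4.3 treats higher dimensions and smoother fields.

### 4.1 Decoding a Single Form

**Decoder**. Fix a smooth nonnegative $\varphi$ of mass one, compactly supported in the open unit ball. For $0<\ell\le1/2$, put $\varphi_\ell=\ell^{-n}\varphi(\cdot/\ell)$ and

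$$\mathcal D_\ell z(x)=(\varphi_\ell*Wz)(x').\tag{3}$$

Here $x'=x$ on the torus. On the cube, $x'$ is the point of $[\ell,1-\ell]^n$ nearest to $x$. The rates involve the exponents

$$a=\max\{0,\min(k,n-k-1)\},\quad b=\max\{0,\min(k-1,n-k)\},\quad m=\max\{a,b/2\}.\tag{4}$$

**Theorem 1** (Sharp Decoding Rate). *Let $0\le k\le n$. There are $h_0,\rho_0>0$, depending only on $n$, such that for $h\le h_0$ and $\rho\ge\rho_0$,*

$$e_1(h,\rho)\asymp\min\{1,\rho^mh\},\qquad e_1^{\rm cl}(h,\rho)\asymp\min\{1,\rho^{b/2}h\}\quad(\text{the latter for }k\ge1).$$

*Whenever the relevant minimum is at most $1/2$, this order is attained by $\mathcal D_\ell$ with $\ell=\rho^{b/2}h$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Explicitly,

$$m=\begin{cases}\min(k,n-k-1),&0\le k\le n-2,\\ 1/2,&k=n-1\ge2,\\ 0,&k=n\ \text{ or }\ (n,k)=(2,1).\end{cases}$$

The usual scaling argument bounds the Whitney error by $C\rho^{\min(k,n-k)}h\|\nabla\omega\|$. Theorem 1 shows that no decoder improves this exponent when $k<n/2$. It gives a strictly smaller exponent when $n/2\le k<n$.

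**Invisible Fields**. The mechanism behind the lower bound is easy to see for edges in three dimensions. Take a generic periodic mesh and flatten it in the direction $y$. Viewed along $y$, each edge has a point covered by no other edge except its own vertical translates. The circulation of $dy$ along each edge is tiny, and a tiny bump placed over that point cancels it. In the plane the edges project to overlapping intervals, and the construction is unavailable.

**Theorem 2** (Invisible Fields). *Let $n\ge3$ and $1\le k\le n-1$. Let $X$ be the Fréchet space of smooth $k$-forms on $\Omega$. If $k\ge2$, $X$ may instead be the subspace of closed forms.*

1. *There are meshes $K_\nu$ with $h(K_\nu)\to0$ and forms $\omega_\nu\in X$, invisible on $K_\nu$, that converge in $C^\infty$ to a nonzero form.*
2. *Let $\mathcal D_\nu$ be any decoders on these meshes that are continuous as maps into $L^1$. The set of $\omega\in X$ for which $\mathcal D_\nu\mathcal E\omega\to\omega$ as distributions is meagre in $X$.*

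The proof is in Appendix C.

**Remark**. Extra smoothness does not remove the obstruction, and by part 2 failure occurs even for a fixed field. In particular, the convergence statement for edge data in [1, Corollary 7], which is proved there on axis-parallel grids, does not extend to arbitrary simplicial meshes in dimension $n\ge3$ for any continuous decoders.

### 4.2 Joint Edge–Face Decoding in Three Dimensions

Let $n=3$. We identify a vector field $\mathbf H$ with a 1-form and a vector field $\mathbf B$ with a 2-form. Thus $\mathcal E\mathbf H$ lists circulations along edges and $\mathcal E\mathbf B$ lists fluxes through faces.

**Theorem 3** (Shape-Free Joint Decoder). *Let $K$ be any mesh with $h(K)\le h\le1/8$. Let $\mu$ be a known matrix field such that, for some $\kappa>0$ and all vectors $w$,*

$$|\mu(x)w|\le|w|,\qquad w\cdot\mu(x)w\ge\kappa|w|^2.$$

*There is a linear decoder $\mathcal D$ such that all smooth fields with $\mathbf B=\mu\mathbf H$ satisfy*

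$$\|\mathbf H-\mathcal D(\mathcal E\mathbf H,\mathcal E\mathbf B)\|\le C\kappa^{-6}h\,(\|\nabla\mathbf H\|+\|\nabla\mathbf B\|).$$

*The constant $C$ is absolute. The decoded value at $x$ uses only simplices within distance $Ch$ of $x$.*

**Decoder**. The normalization of $\mu$ is a choice of units, and $\mathbf B$ is recovered by applying $\mu$. To measure $\mathbf H(x)$ in a direction $w$, look for a nearby face transverse to $\mu(x)w$. If there is one, use its flux. If there is none, some path inside the faces follows $\mu(x)w$, and we integrate $W\mathcal E\mathbf H$ along it. Three such measurements give a uniformly invertible $3\times3$ system.

The same alternative gives an inequality that involves no constitutive law.

**Theorem 4** (Pairing Inequality). *Let $h(K)\le h$, $\mathcal E\mathbf H=0$ and $\mathcal E\mathbf B=0$. At every $x$ with $\mathbb B(x,4h)\subset\Omega$ (every $x$ on the torus),*

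$$|\mathbf H(x)\cdot\mathbf B(x)|\le Ch\,\big(|\mathbf B(x)|\,\|\nabla\mathbf H\|+|\mathbf H(x)|\,\|\nabla\mathbf B\|\big).$$

So an intensity can hide from the edges and a flux density can hide from the faces, but on the same mesh they must then have nearly zero energy density. Theorems 3 and 4 are proved in Appendix D.

### 4.3 Higher Dimensions and Higher Order

For $\mu=I$, Theorem 3 concerns the pair $(\mathcal E\omega,\mathcal E{*\omega})$. This pair makes sense in every dimension, but it no longer suffices when $n\ge4$.

**Theorem 5** (Failure of Joint Decoding). *Let $n\ge4$ and $1\le k\le n-1$. There are meshes $K_\nu$ of $\mathbb T^n$ with $h(K_\nu)\to0$ and smooth $k$-forms $\omega_\nu$, converging in $C^\infty$ to a nonzero form, such that both $\omega_\nu$ and $*\omega_\nu$ are invisible on $K_\nu$.*

The proof is in Appendix E. Where shape is irrelevant at first order, it is irrelevant at every order.

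**Corollary 6.** *Let $r\ge1$, and let $h$ be sufficiently small. For every mesh with $h(K)\le h$, we have $e_r(K)\le C_rh^r$ if $m=0$, and $e_r^{\rm cl}(K)\le C_rh^r$ if $k\ge1$ and $b=0$. In the setting of Theorem 3, the optimal error for pairs with $\|(\mathbf H,\mathbf B)\|_r\le1$ is at most $C_{r,\kappa}h^r$.*

**Proof.** In each case an invisible form or pair $u$ satisfies $\|u\|\le Ch\|\nabla u\|$, by Eq. 8 with $\ell=h$ or by Theorem 3. For $r\ge2$ and $0<t\le1$,

$$\|\nabla u\|\le C_r\big(t^{-1}\|u\|+t^{r-1}\|\nabla^ru\|\big).$$

This follows from Markov's inequality for the Taylor polynomial of $u$ on a cube of side $t$. Take $t$ to be a large constant multiple of $h$, absorb the first term, and apply Eq. 2. ∎

## 5 Application to Electromagnetism

Table 1 specializes the proved rates to the fields of [1]. We report no numerical experiments.

Table 1: Worst-case errors for $C^1$-bounded fields. Optimal errors are capped at order one.

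| Dimension | Data | Fields | Whitney scaling bound | Optimal error |
|---|---|---|---|---|
| 2 | edges | all | $\rho h$ | $\asymp h$ |
| 3 | edges | curl-free | $\rho h$ | $\asymp h$ |
| 3 | edges | all | $\rho h$ | $\asymp\rho h$ |
| 3 | faces | all, or divergence-free | $\rho h$ | $\asymp\sqrt\rho\,h$ |
| 3 | edges and faces | $\mathbf B=\mu\mathbf H$ | $\rho h$ | $O(h)$ |

**Electrostatics**. The field $\mathbf E$ is curl-free. Where it is smooth, averaging the Whitney output over a ball of radius $h$ removes the dependence on shape. The same is true for all smooth planar fields.

**Magnetostatics**. The three-dimensional invisible fields of Appendix C are divergence-free in both degrees. They therefore solve the magnetostatic equations with $\mu=I$ and a smooth current $\mathbf J=\nabla\times\mathbf H$. Adding the encoded current to the edge data does not help, because $\mathcal E\mathbf J$ is the coboundary of $\mathcal E\mathbf H$. Adding the fluxes of $\mathbf B$ does help, by Theorem 3.

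**Nonlinear Media**. The joint encoding also determines the field under a strongly monotone Lipschitz $B$–$H$ law.

**Corollary 7.** *Let $n=3$ and $h(K)\le h\le1/8$. Suppose two smooth pairs have the same edge and face data. Suppose their difference $(\mathbf U,\mathbf V)=(\mathbf H-\mathbf H',\mathbf B-\mathbf B')$ satisfies $\mathbf U\cdot\mathbf V\ge\kappa(|\mathbf U|^2+|\mathbf V|^2)$ pointwise, with $0<\kappa\le1/2$. Then*

$$\|\mathbf U\|+\|\mathbf V\|\le C\kappa^{-1}h\,(\|\nabla\mathbf U\|+\|\nabla\mathbf V\|).$$

**Proof.** Theorem 4 gives the bound at points at distance at least $4h$ from the boundary. Every other point is within $Ch$ of such a point. ∎

## 6 Conclusion

For $C^1$-bounded fields, the worst-case loss on degenerate meshes is entirely due to the decoder in the plane. In three dimensions, part of it is already present in the encoding if edges or faces are used alone. None of it is if both are used and tied by a positive constitutive law.

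Our results concern exact integrals, and we do not analyze the amplification of noise by thin elements. Our decoders are local in Euclidean distance, which need not mean a bounded number of message-passing steps. The sharp dependence on $\rho$ remains open for $C^r$ classes with $r>1$ when $m>0$, and for the joint encoding when $n\ge4$.

## References

[1] Y. Liao, Y. Wu, X. Li. Boundary-value PDEs meet higher-order differential topology-aware GNNs. *NeurIPS*, 2025.

[2] H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.

[3] J. Dodziuk. Finite-difference approach to the Hodge theory of harmonic forms. *Amer. J. Math.* 98, 1976.

[4] I. Babuška, A. K. Aziz. On the angle condition in the finite element method. *SIAM J. Numer. Anal.* 13, 1976.

[5] G. Acosta, T. Apel, R. G. Durán, A. L. Lombardi. Error estimates for Raviart–Thomas interpolation of any order on anisotropic tetrahedra. *Math. Comp.* 80, 2011.

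[6] A. L. Lombardi. Interpolation error estimates for edge elements on anisotropic meshes. *IMA J. Numer. Anal.* 31, 2011.

[7] T. Apel, V. Kempf. Brezzi–Douglas–Marini interpolation of any order on anisotropic triangles and tetrahedra. arXiv:1911.11666.

[8] V. Kučera. On necessary and sufficient conditions for finite element convergence. arXiv:1601.02942.

[9] P. Oswald. Nonconforming P1 elements on distorted triangulations: lower bounds for the discrete energy norm error. arXiv:1607.05983.

[10] R. Zhang, S. Zhang. Convergent finite elements on arbitrary meshes, the WG method. arXiv:2407.19382.

[11] A. Quiriny, J. Lambrechts, N. Moës, V. Kučera, J.-F. Remacle. Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes. arXiv:2606.14301.

[12] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

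[13] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

[14] L. Bruni Bruno, F. Piazzon. Sampling, approximation, and interpolation of differential forms by admissible integral $k$-meshes. arXiv:2504.05266.

[15] J. L. Dupont. Simplicial de Rham cohomology and characteristic classes of flat bundles. *Topology* 15, 1976.

[16] E. Getzler. Lie theory for nilpotent $L_\infty$-algebras. *Ann. of Math.* 170, 2009.

[17] J. H. Bramble, A. H. Schatz. Higher order local accuracy by averaging in the finite element method. *Math. Comp.* 31, 1977.

[18] A. Pletzer, T. C. Andrews. Error estimates for line integrals of mimetically interpolated vector fields on two-dimensional quadrilateral meshes. arXiv:2612.27771.

[19] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

## A Notation

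Table 2: Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $\mathcal E$, $W$, $S$ | De Rham encoder, Whitney map, Dupont homotopy |
| $\iota_v$, $*$ | Contraction with $v$, Euclidean Hodge star |
| $\mathbb B(x,r)$ | Closed ball of radius $r$ about $x$ |
| $\mathbf n_f$ | Unit normal of a face $f$ |
| $\pi_p$ | Projection onto the first $p$ coordinates |
| $\Gamma_p$ | Periods of the reference mesh in the last $n-p$ coordinates |
| $Q_p$ | Correction operator, Eq. 10 |

## B Upper Bounds

Let $T$ be an $N$-simplex with vertices $v_i$. For a form of degree $k\ge1$, the cone operator at $v_i$ is

$$P_i\omega(x)=\int_0^1t^{k-1}\,\iota_{x-v_i}\,\omega\big(v_i+t(x-v_i)\big)\,dt,$$

and $P_i=0$ on functions. It satisfies $\int_\sigma P_i\omega=\int_{[v_i,\sigma]}\omega$ and $dP_i+P_id=I-\mathrm{ev}_i$. Here $\mathrm{ev}_i$ evaluates functions at $v_i$ and is zero in positive degree. Dupont's homotopy is

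$$S=\sum_{j\ge0}(-1)^jS_j,\qquad S_j\omega=\sum_{i_0,\dots,i_j}\lambda_{i_0}\,d\lambda_{i_1}\wedge\dots\wedge d\lambda_{i_j}\wedge P_{i_j}\cdots P_{i_0}\omega.$$

It commutes with affine changes of variable. It also commutes with traces on faces, since $\lambda_i$ has zero trace on a face that does not contain $v_i$.

**Lemma 8.** *For a $k$-form $\omega$ on $T$,*

$$\omega-W\mathcal E\omega=dS\omega+Sd\omega.\tag{5}$$

*If $1\le k\le N$ and $T$ has diameter $h_T$ and aspect ratio $\rho_T$, then on $T$*

$$\|S\omega\|\le C\rho_T^{\min(k-1,N-k)}\,h_T\,\min\{\|\omega\|,\ h_T\|\nabla\omega\|\}.\tag{6}$$

**Proof.** Eq. 5 is Dupont's identity, and we verify it to fix signs. Define $V_j$ like $S_j$, with $d\lambda_{i_0}\wedge{}$ in place of $\lambda_{i_0}$, and put $V_{-1}=I$. For $0\le j\le k$, moving $d$ through the cone operators gives

$$dP_{i_j}\cdots P_{i_0}\omega=\sum_{l=0}^j(-1)^{j-l}P_{i_j}\cdots\widehat{P_{i_l}}\cdots P_{i_0}\omega+(-1)^{j+1}P_{i_j}\cdots P_{i_0}d\omega-\mathbf 1_{j=k}\int_{[v_{i_0},\dots,v_{i_k}]}\omega.$$

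Insert this into $dS_j\omega$. The terms with $l\ge1$ vanish because $\sum_id\lambda_i=0$. Using $\sum_i\lambda_i=1$ and Eq. 1, we obtain

$$dS_j\omega+S_jd\omega=V_j\omega+V_{j-1}\omega-\mathbf 1_{j=k}(-1)^kW\mathcal E\omega.$$

The alternating sum over $j$ telescopes to Eq. 5, since $V_k\omega=0$.

On a fixed reference simplex, $S$ is bounded in the supremum norm. Map this simplex onto $T$ by an affine map with singular values $s_1\ge\dots\ge s_N$. Then $s_1\le Ch_T$ and $s_1/s_N\le C\rho_T$. Pulling back a $k$-form and pushing forward a $(k-1)$-form costs at most a factor

$$\frac{s_1\cdots s_k}{s_{N-k+2}\cdots s_N}\le Ch_T\,\rho_T^{\min(k-1,N-k)}.\tag{7}$$

Indeed, after cancellation the denominator has $\min(k-1,N-k)$ factors and the numerator has one more. This proves Eq. 6 with $\|\omega\|$.

For the other bound, it suffices to show that $S$ annihilates constant forms, since we may then subtract a value of $\omega$. If $\omega$ is constant, induction gives

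$$P_{i_j}\cdots P_{i_0}\omega(x)=c_{j,k}\,\iota_{x-v_{i_j}}\cdots\iota_{x-v_{i_0}}\omega.$$

In the induction step, moving $x$ toward $v_i$ changes each earlier vector by a multiple of $x-v_i$, which the new contraction annihilates. Now $\sum_i\lambda_i(x)(x-v_i)=0$, so summing over $i_0$ gives $S_j\omega=0$. ∎

**Proof of the upper bounds in Theorem 1.** The forms $S\omega$ on adjacent simplices have equal traces. Hence Eq. 5 holds in the sense of distributions in the interior of $\Omega$, and at $x'$,

$$\omega-\varphi_\ell*W\mathcal E\omega=(\omega-\varphi_\ell*\omega)+d(\varphi_\ell*S\omega)+\varphi_\ell*Sd\omega.$$

Eq. 6 in degrees $k$ and $k+1$ gives

$$\|S\omega\|\le C\rho^bh^2\|\nabla\omega\|,\qquad\|Sd\omega\|\le C\rho^ah\|d\omega\|.$$

For $k=0$ the first form vanishes, and for $k=n$ the second does. Since $\|\nabla\varphi_\ell\|_{L^1}\le C/\ell$ and $|x-x'|\le\sqrt n\,\ell$,

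$$\|\omega-\mathcal D_\ell\mathcal E\omega\|\le C\Big(\ell+\frac{\rho^bh^2}{\ell}\Big)\|\nabla\omega\|+C\rho^ah\|d\omega\|.\tag{8}$$

Choose $\ell=\rho^{b/2}h$. This is allowed when the claimed bound is at most $1/2$. Otherwise use the zero decoder, whose error is at most one. ∎

## C Invisible Forms and Lower Bounds

### C.1 A Generic Periodic Mesh

Start from the Freudenthal triangulation of $\mathbb R^n$, which has vertex set $\mathbb Z^n$ and cuts each unit cube into $n!$ simplices. Fix $2\le p_0\le n-1$. Move each vertex $v$ to $v+\xi(v)$, where $\xi(v)\in\mathbb R^{p_0}\times\{0\}$ depends only on $v$ modulo $3\mathbb Z^n$. We call $v$ the *label* of the moved vertex.

Take $|\xi|<1/4$, and so small that moving any subset of the vertices defines a piecewise affine homeomorphism of $\mathbb R^n$. We also require:

> (G) For each $p\le p_0$, any $p+1$ or fewer vertices with labels distinct modulo $3$ have affinely independent images under $\pi_p$.

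Condition (G) fails only on a countable union of proper algebraic sets, so a suitable $\xi$ exists. Fix one and call the resulting mesh $K_0$. Put $\Gamma_p=\{0\}\times3\mathbb Z^{n-p}$.

**Lemma 9.** *Let $1\le j<p\le p_0$, and let $\sigma$ be a $j$-simplex of $K_0$. Then $\pi_p$ is injective on $\sigma$. There is an open ball $U_\sigma\subset\mathbb R^p$, centred in the relative interior of $\pi_p\sigma$, that misses $\pi_p\tau$ for every simplex $\tau$ of dimension at most $j$ other than the $\Gamma_p$-translates of $\sigma$.*

**Proof.** The labels of a simplex lie in a unit cube, so they are distinct modulo $3$. Injectivity follows from (G).

Suppose $\dim\tau\le j$ and $\pi_p\tau$ meets $\pi_p\sigma$. In each of the first $p$ coordinates, a label of $\sigma$ and a label of $\tau$ then differ by less than $3$. So congruent labels agree in those coordinates.

If every label $v_i$ of $\sigma$ is congruent to a label $w_i$ of $\tau$, then $\dim\tau=j$ and $w_i-v_i\in\Gamma_p$. Moreover,

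$$(w_i-v_i)-(w_0-v_0)\in3\mathbb Z^n\cap[-2,2]^n=\{0\}.$$

Thus $\tau$ is a $\Gamma_p$-translate of $\sigma$.

Otherwise, some label of $\sigma$ is congruent to no label of $\tau$. Apply (G) to this vertex and the vertices of $\tau$, which are at most $j+2\le p+1$ points. It shows that the affine hull of $\pi_p\tau$ does not contain $\pi_p\sigma$. Hence $\pi_p\tau\cap\pi_p\sigma$ is nowhere dense in $\pi_p\sigma$.

The projected simplices form a locally finite family of closed sets. Some relative interior point of $\pi_p\sigma$ therefore avoids all the excluded ones, and so does a small ball about it. ∎

Choose the balls equivariantly under $3\mathbb Z^n$. Now scale by $\mathrm{diag}(s_1,\dots,s_n)$, where every $1/(3s_i)$ is an integer. This gives a mesh of $\mathbb T^n$. We keep the symbols $\Gamma_p$ and $U_\sigma$ for the scaled objects.

For each oriented $j$-simplex $\sigma$, take a smooth bump $\chi\ge0$ compactly supported in $U_\sigma$, with integral one over $\pi_p\sigma$. Define a $j$-form on $\mathbb R^p$ by

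$$\eta_\sigma=\chi\,\mathrm{vol}_\sigma\quad(j\ge2),\qquad\eta_\sigma=\partial_w(w\chi)\,dt-\partial_t(w\chi)\,dw\quad(j=1).\tag{9}$$

Here $\mathrm{vol}_\sigma$ is the wedge product of an oriented orthonormal basis of the directions of $\pi_p\sigma$. For $j=1$, we use orthonormal coordinates $(t,w,u_1,\dots,u_{p-2})$ in which $\pi_p\sigma$ runs along the positive direction of the $t$-axis. In that case $\eta_\sigma$ is divergence-free.

In both cases $\int_{\pi_p\sigma}\eta_\sigma=1$. Make these choices equivariantly, and so that they depend only on $s_1,\dots,s_p$. For a periodic, $\Gamma_p$-invariant $j$-form $\theta$, put

$$Q_p\theta=\sum_{[\sigma]}\Big(\int_\sigma\theta\Big)\,\pi_p^*\eta_\sigma.\tag{10}$$

The sum runs over $\Gamma_p$-orbits of $j$-simplices. It is locally finite and defines a smooth periodic form. By Lemma 9, $\int_\tau\pi_p^*\eta_\sigma$ is one when $\tau$ is a $\Gamma_p$-translate of $\sigma$, and zero for every other $j$-simplex. Therefore

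$$\mathcal E(\theta-Q_p\theta)=0.\tag{11}$$

### C.2 Proof of the Lower Bounds in Theorem 1

Let $1\le j\le n-2$, $q=\min(j,n-j-1)$ and $p=p_0=n-q$. Then $q\ge1$ and $j<p$. Write points as $(x,y)\in\mathbb R^p\times\mathbb R^q$. Scale the $x$-coordinates by $s$ and the $y$-coordinates by $\delta\le s$. The resulting mesh has size at most $Cs$ and aspect ratio at most $Cs/\delta$.

Fix a nonzero smooth $\psi$ compactly supported in the unit ball of $\mathbb R^p$, and let $x_0=(\frac12,\dots,\frac12)$. For $0<\ell\le1/4$, let $\theta_\ell$ be the periodic extension of

$$\psi\big((x-x_0)/\ell\big)\,dx_1\wedge\dots\wedge dx_{j-q}\wedge dy_1\wedge\dots\wedge dy_q.$$

Then $|\int_\sigma\theta_\ell|\le Cs^{j-q}\delta^q$. Obtain the forms $\eta_\sigma$ by rescaling those for $s=1$, so that $\|\nabla^i\eta_\sigma\|\le C_is^{-j-i}$. Their supports have bounded overlap, and hence

$$\|\nabla^iQ_p\theta_\ell\|\le C_i\,(\delta/s)^q\,s^{-i}.\tag{12}$$

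The form $\tilde\theta_\ell=\theta_\ell-Q_p\theta_\ell$ is invisible by Eq. 11. The correction $Q_p\theta_\ell$ and its exterior derivative contain no $dy_i$, so they cannot cancel any component of $\theta_\ell$ or $d\theta_\ell$.

**The cube.** Start with the scaled Freudenthal mesh of $[0,1]^n$, and move only the vertices that do not lie on the side facets $x_i\in\{0,1\}$. No $y$-coordinate changes, so the result still triangulates the cube. For small $s$, the form $\tilde\theta_\ell$ vanishes within distance $1/8$ of the side facets. Every simplex on which it is nonzero therefore belongs to the periodic mesh, and it is invisible on the cube as well.

Given $h\le h_0$ and $\rho\ge\rho_0$, choose $s\asymp h$ and $\delta\asymp s/\rho$ so that $h(K)\le h$ and $\rho(K)\le\rho$. We apply Eq. 2 in three cases.

**Exponent $a$.** If $a>0$, then $1\le k\le n-2$. Take $j=k$, so that $q=a$, and let $\omega=\tilde\theta_{1/4}$. Then

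$$\|\omega\|\ge c,\qquad\|\omega\|_1\le C(1+\rho^{-a}h^{-1}).$$

Hence $e_1(h,\rho)\ge c\min\{1,\rho^ah\}$.

**Exponent $b/2$.** If $b>0$, then $2\le k\le n-1$. Take $j=k-1$, so that $q=b$. Let $\omega=d\tilde\theta_\ell$ with $\ell=\min\{1/4,\rho^{b/2}h\}$. This form is closed and invisible. Since $j-q<p$ and $\partial_p\psi\not\equiv0$,

$$\|\omega\|\ge c/\ell,\qquad\|\omega\|_1\le C(\ell^{-2}+\rho^{-b}h^{-2})\le C\ell^{-2}.$$

Hence $e_1(h,\rho)\ge e_1^{\rm cl}(h,\rho)\ge c\ell$.

**Exponent zero.** Take a uniform Freudenthal mesh of size comparable to $h$. For $k=0$, use a bump of width $ch$ inside one $n$-simplex. For $k\ge1$, use the exterior derivative of such a bump of degree $k-1$. These forms are invisible and satisfy $\|\omega\|\ge ch\|\omega\|_1$.

The three cases give both lower bounds of Theorem 1. ∎

### C.3 Proof of Theorem 2

Take $\ell=1/4$, $s=1/(3\nu)$ and $\delta=s^\nu$ for large $\nu$. By Eq. 12, $\tilde\theta_\ell\to\theta_\ell$ in $C^\infty$. For $k=1$, let $\omega_\nu=\tilde\theta_\ell$ with $j=1$. For $k\ge2$, let $\omega_\nu=d\tilde\theta_\ell$ with $j=k-1$. This proves part 1. Denote the limit by $\omega_*$.

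For part 2, choose a test form whose pairing $\Lambda$ satisfies $\Lambda(\omega_*)=1$. The functions $g_\nu(\omega)=\Lambda(\mathcal D_\nu\mathcal E\omega-\omega)$ are continuous on $X$, and invisibility gives

$$g_\nu(\omega+t\omega_\nu)=g_\nu(\omega)-t\Lambda(\omega_\nu).$$

It suffices to show that the Borel set $G=\{\omega:g_\nu(\omega)\to0\}$ is meagre. If it is not, it is comeagre in a nonempty open set $U$. Choose $t>0$ with $U\cap(U-t\omega_*)\ne\emptyset$.

The closed sets $F_M=\{\omega:|g_\nu(\omega)|\le t/3\text{ for all }\nu\ge M\}$ increase and cover $G$. Their boundaries are nowhere dense. By Baire's theorem, the union of their interiors is therefore dense in $U$. So for some $\omega$ and $M$, both $\omega$ and $\omega+t\omega_*$ are interior points of $F_M$.

For large $\nu$, we then have $\omega+t\omega_\nu\in F_M$, which forces $t|\Lambda(\omega_\nu)|\le2t/3$. This contradicts $\Lambda(\omega_\nu)\to1$. ∎

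## D The Joint Decoder in Three Dimensions

Throughout this appendix, $n=3$, $h(K)\le h$ and $\mathbb B(x,4h)\subset\Omega$. On the torus we work with the periodic lift, and the last condition is void. A closed triangular face is *near* if it meets $\mathbb B(x,3h)$. Near faces lie in $\mathbb B(x,4h)$.

**Lemma 10** (Face or Path). *Let $u$ be a unit vector and $0\le\tau\le1/2$. Suppose $|\mathbf n_f\cdot u|\le\tau$ for every near face $f$. Then there is a polygonal path $\gamma:[0,h]\to\mathbb B(x,3h)$ such that each segment lies in a near face and has velocity in $\mathbb B(u,\tau)$.*

**Proof.** Choose a vertex $y_0$ with $|y_0-x|\le h$. Call a polygonal path on $[0,t]$, with $t\le h$, *admissible* if it starts at $y_0$ and its segments have the two stated properties. Admissible paths stay in $\mathbb B(x,5h/2)$.

If two segments lie in the same face, replace the part from the start of the first to the end of the second by a single segment. The face is convex, and the new velocity is an average of old ones, so the path remains admissible. Thus every attainable time $t$ is attained with at most as many segments as there are near faces. For each sequence of faces, the constraints on the breakpoints and their times define a compact set. Hence there is a largest attainable time $t_*$.

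Suppose $t_*<h$, and let $y$ be the endpoint. Some tetrahedron $T$ contains $y+tu$ for all small $t\ge0$. Since $y$ lies in a face of the mesh, $y\in\partial T$. The tangent cone of $T$ at $y$ contains $u$ and is bounded by the planes of the faces of $T$ through $y$. All these faces are near.

Among them choose $f$ minimizing $|\mathbf n_f\cdot u|$. The ball about $u$ of radius $|\mathbf n_f\cdot u|$ lies in the tangent cone. So the cone contains

$$u'=u-(\mathbf n_f\cdot u)\,\mathbf n_f.$$

This vector is parallel to $f$, and $|u'-u|\le\tau$. Therefore $y+tu'\in f$ for small $t\ge0$, and the path can be extended. This contradicts the maximality of $t_*$. ∎

**Integrals along the path.** For $\gamma$ as in Lemma 10, put $\mathbf q=(\gamma(h)-\gamma(0))/h$. Then $|\mathbf q-u|\le\tau$. We claim that

$$\Big|\frac1h\int_\gamma W\mathcal E\mathbf H-\mathbf q\cdot\mathbf H(x)\Big|\le Ch\|\nabla\mathbf H\|.\tag{13}$$

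Apply Lemma 8 to the trace of the 1-form $\mathbf H$ on each face. For $N=2$, the exponent in Eq. 6 is zero in both degrees one and two. Thus, whatever the shape of the face,

$$|S\mathbf H|\le Ch^2\|\nabla\mathbf H\|,\qquad|Sd\mathbf H|\le Ch\|\nabla\mathbf H\|.$$

The function $S\mathbf H$ is continuous across edges and vertices, and $\gamma$ has length at most $3h/2$. Eq. 5 therefore gives

$$\Big|\int_\gamma(\mathbf H-W\mathcal E\mathbf H)\Big|=\Big|S\mathbf H(\gamma(h))-S\mathbf H(\gamma(0))+\int_\gamma Sd\mathbf H\Big|\le Ch^2\|\nabla\mathbf H\|.$$

Replacing $\mathbf H$ by $\mathbf H(x)$ in $\int_\gamma\mathbf H$ costs the same order, which proves Eq. 13.

**Integrals over a face.** Every near face satisfies

$$\Big|\frac{\mathcal E\mathbf B(f)}{|f|}-\mathbf n_f\cdot\mathbf B(x)\Big|\le4h\|\nabla\mathbf B\|.\tag{14}$$

**Proof of Theorem 3.** Put $L=\|\nabla\mathbf H\|+\|\nabla\mathbf B\|$. A *probe* is a vector $\mathbf q$ with $|\mathbf q|\le3/2$, together with a linear functional of the data that equals $\mathbf q\cdot\mathbf H(x)$ up to $ChL$ for every pair with $\mathbf B=\mu\mathbf H$.

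We claim that each unit vector $w$ has a probe with $|\mathbf q\cdot w|\ge\kappa^2/2$. Let $u=\mu(x)w/|\mu(x)w|$ and $\tau=\kappa/2$. The assumptions give $\kappa\le|\mu(x)w|\le1$ and $w\cdot u\ge\kappa$.

If some near face has $|\mathbf n_f\cdot u|>\tau$, then Eq. 14 gives a probe with $\mathbf q=\mu(x)^\top\mathbf n_f$, and

$$|\mathbf q\cdot w|=|\mu(x)w|\,|\mathbf n_f\cdot u|\ge\kappa^2/2.$$

Otherwise, Lemma 10 and Eq. 13 give a probe with $|\mathbf q-u|\le\kappa/2$. Then $\mathbf q\cdot w\ge\kappa/2\ge\kappa^2/2$, which proves the claim.

Apply the claim three times. Obtain $\mathbf q_1$ from any unit vector, $\mathbf q_2$ from a unit vector orthogonal to $\mathbf q_1$, and $\mathbf q_3$ from a unit vector orthogonal to both. Each $\mathbf q_i$ has distance at least $\kappa^2/2$ from the span of its predecessors. The matrix with rows $\mathbf q_i$ thus has determinant at least $(\kappa^2/2)^3$ in absolute value. By Cramer's rule, its inverse has norm at most $C\kappa^{-6}$.

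The decoder applies this inverse to the three probe values. All choices depend only on $K$, $h$, $x$ and $\mu(x)$, so the decoder is linear. Its error at $x$ is at most $C\kappa^{-6}hL$, and it reads only simplices in $\mathbb B(x,4h)$. Near the boundary of the cube, return the value decoded at the nearest point of $[4h,1-4h]^3$. This adds at most $ChL$. ∎

**Proof of Theorem 4.** We may assume $\mathbf B(x)\ne0$. Put $u=\mathbf B(x)/|\mathbf B(x)|$ and $\tau=4h\|\nabla\mathbf B\|/|\mathbf B(x)|$. If $\tau>1/2$, then $|\mathbf B(x)|<8h\|\nabla\mathbf B\|$ and the claim is immediate.

Otherwise, Eq. 14 and $\mathcal E\mathbf B=0$ show that $|\mathbf n_f\cdot u|\le\tau$ for all near faces. Lemma 10 provides a path, and Eq. 13 with $\mathcal E\mathbf H=0$ gives

$$|u\cdot\mathbf H(x)|\le\tau|\mathbf H(x)|+Ch\|\nabla\mathbf H\|.$$

Multiply by $|\mathbf B(x)|$. ∎

## E Failure of Joint Decoding in Higher Dimensions

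**Proof of Theorem 5.** Replacing $\omega$ by $*\omega$ if necessary, we may assume $k\le n/2$. Write points as $(x,y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. Use the mesh of Appendix C.1 with $p_0=n-1$ and scales $(s,\dots,s,\delta,\varepsilon)$, where $\varepsilon\le\delta\le s$. Its size is at most $Cs$. Put $f=\sin(2\pi x_{n-2})$.

**Step 1: hiding the form.** Define

$$\begin{aligned}k=1:&\quad\theta=f\,dy,&&\alpha=\theta-Q_{n-2}\theta,&&\omega_*=\theta;\\ k\ge2:&\quad\theta=f\,dx_1\wedge\dots\wedge dx_{k-2}\wedge dy,&&\alpha=d(\theta-Q_{n-2}\theta),&&\omega_*=d\theta.\end{aligned}$$

In both cases $1\le\deg\theta<n-2$, so Eq. 11 applies and $\alpha$ is invisible. The form $\omega_*$ is nonzero and independent of the mesh.

Each $\int_\sigma\theta$ equals $\delta$ times a number independent of $\delta$ and $\varepsilon$. Consequently, $\alpha$ is independent of $\varepsilon$, and $\alpha\to\omega_*$ in $C^\infty$ as $\delta\to0$ with $s$ fixed. The coefficients of $\alpha$ depend only on $x$, and $\alpha$ contains no $dz$.

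**Step 2: hiding the dual when $k\ge2$.** The form $\beta=*\alpha$ has degree $n-k<n-1$, and each of its terms contains $dz$. Its simplex integrals are proportional to $\varepsilon$. Hence $Q_{n-1}\beta\to0$ in $C^\infty$ as $\varepsilon\to0$, with $s$ and $\delta$ fixed. Put

$$\omega=\alpha-*^{-1}Q_{n-1}\beta.$$

Then $*\omega$ is invisible by Eq. 11. It remains to check that each $*\pi_{n-1}^*\eta_\sigma$, with $\dim\sigma=n-k$, has zero integral on all $k$-simplices.

If $k<n-k$, its support misses all $k$-simplices by Lemma 9. If $k=n-k$, the only $k$-simplices meeting its support are the $\Gamma_{n-1}$-translates of $\sigma$. By Eq. 9, $*\pi_{n-1}^*\eta_\sigma$ is a multiple of the wedge product of $dz$ with $n-1-k$ covectors that annihilate the directions of $\pi_{n-1}\sigma$. Since $n-1-k=k-1\ge1$, its trace on these translates is zero. Thus $\omega$ is invisible.

**Step 3: hiding the dual when $k=1$.** Let $F=-\cos(2\pi x_{n-2})/2\pi$. Using Eq. 9 with $p=n-2$, we have

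$$*\theta=\pm d\big(F\,dx_1\wedge\dots\wedge dx_{n-3}\wedge dz\big),\qquad *\pi_{n-2}^*\eta_\sigma=\pm d\big(w\chi\,du_1\wedge\dots\wedge du_{n-4}\wedge dy\wedge dz\big).$$

Therefore $*\alpha=d\zeta$ for a smooth periodic $(n-2)$-form $\zeta$. This form is independent of $\varepsilon$, its coefficients depend only on $x$, and each of its terms contains $dz$. As in Step 2, $Q_{n-1}\zeta\to0$ in $C^\infty$ as $\varepsilon\to0$. Put

$$\omega=\alpha-*^{-1}dQ_{n-1}\zeta.$$

Then $*\omega=d(\zeta-Q_{n-1}\zeta)$ is invisible by Eq. 11 and Stokes' theorem. The correction is supported over the sets $U_\sigma$ with $\dim\sigma=n-2>1$. By Lemma 9 it vanishes on all edges, so $\omega$ is invisible too.

**Step 4: passing to the limit.** Let $s=1/(3\nu)$. Choose first $\delta$ and then $\varepsilon$ so small that $\|\omega-\omega_*\|_\nu\le1/\nu$. The resulting meshes and forms have the required properties. ∎
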